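\documentclass{lmcs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\FCD}{\textsf{FC}-\textsf{Datalog}}
\newcommand{\DP}{\textsf{DOLLA+}}
\newcommand{\TIME}{\mathsf{TIME}}
\newcommand{\LOG}{\mathsf{LOGSPACE}}
\newcommand{\uu}{\mathfrak{u}}
\newcommand{\ew}{\varepsilon}
\newcommand{\Ans}{\mathrm{Ans}}
\newcommand{\key}{\mathsf{key}}
\newcommand{\cat}{\mathsf{cat}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\ta}{\mathsf{a}}
\newcommand{\tb}{\mathsf{b}}

\begin{document}

\title{A Fragment of FC-Datalog that Captures Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent
\FCD{} is a recursive query language for strings that is built on word equations. Bell, Day and Freydenberger gave fragments of it that capture $\LOG$, and restricted these further to obtain model checking in linear time.

We extend the linear time bound to a fragment with the greatest possible expressive power. Over a fixed alphabet, \emph{keyed} \FCD{} of degree one is recognizable in polynomial time, has combined complexity $O(|P|(|w|+1))$, and defines exactly the languages that a deterministic word RAM with polynomial address space decides in linear time. Its recursion need not be linear or decreasing. More generally, each fixed degree $d$ captures time $O(n^d)$, and a syntactic subfragment, taken over all degrees, captures $\LOG$. We also prove, without complexity assumptions, that degree one is strictly more expressive than the \DP{} programs whose top-down evaluation takes linearly many steps.
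\end{abstract}

\maketitle

\section{Introduction}

A query language for long documents should admit evaluation in linear time. This can always be achieved by restricting the language enough, so the real question is how much has to be given up. We show that for \FCD{}, one need only give up the queries that no algorithm answers in linear time.

\subsection*{FC-Datalog}
Freydenberger and Peterfreund~\cite{FP21} introduced the logic \textsf{FC}, whose atoms are word equations and whose variables range over the factors of an input word. It is closely related to the core spanners used in information extraction~\cite{FKRV15}. Its recursive counterpart \FCD{} captures $\mathsf{P}$~\cite{FP21}.

\subsection*{Efficient Fragments}
Bell, Day and Freydenberger~\cite{BDF25} judge fragments of \FCD{} by three criteria: the cost of model checking, the expressive power, and the cost of recognizing the fragment. Their results culminate in Theorem~5.8 of~\cite{BDF25}, which has two parts. First, \DP{}, a class of deterministic programs with linear recursion, captures $\LOG$. Second, its strictly decreasing programs of arity $k$ are evaluated in time $O(k|w|)$ after preprocessing the program.

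The second part comes with no matching result on expressive power. Its proof rests on top-down evaluation taking linearly many steps, and charges unit cost for each word equation. We call the \DP{} programs that take linearly many steps \emph{fast}.

\subsection*{Other Related Work}
The closest precedent for our capturing theorem is due to Schwentick~\cite{Sch97} and Grandjean and Schwentick~\cite{GS02}, who characterize linear time on RAMs by recursion schemes for unary functions on numbers. Their schemes can ask for the latest earlier argument at which a function had the same value. Our \emph{tables} adapt this idea, using frame rules like those of Statelog~\cite{LLM98}. In our setting there is no arithmetic and no negation, recursion may be cyclic, and word equations must be solved at unit cost per symbol.

Known fragments of Datalog with linear time model checking include Datalog LITE~\cite{GGV02} and monadic Datalog on trees~\cite{GK04}. On words, the latter defines only regular languages. Our evaluation algorithm follows~\cite{DG84,McA02}, and our syntactic conditions resemble the mode and determinism analysis of logic programs~\cite{SHC96}.

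\subsection*{Contributions of this Paper}
In a \emph{keyed} program of \emph{degree} $d$, the relations that we compute are partial functions on $d$-tuples of prefixes of the input. Their values are tuples of arbitrary factors. We write $\TIME(n^d)$ for deterministic time $O(n^d)$ on the word RAM of Section~\ref{sec:prelim}. For a fixed alphabet and each fixed $d\ge1$, we prove the following.
\begin{enumerate}
\item Keyed programs of degree $d$ can be recognized in polynomial time, and have combined complexity $O(|P|(|w|+1)^d)$, whatever their arity (Proposition~\ref{prop:member} and Theorem~\ref{thm:eval}).
\item They capture $\TIME(n^d)$ (Theorem~\ref{thm:capture}).
\item The \emph{local} keyed programs, of all degrees together, capture $\LOG$ (Theorem~\ref{thm:local}). Locality is a syntactic condition that permits nonlinear recursion.
\item The languages of fast \DP{} programs form a proper subclass of the languages of keyed programs of degree one (Theorem~\ref{thm:strict}).
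\end{enumerate}
For $d=1$, the first two results replace the linear time upper bound of~\cite{BDF25} with an exact characterization. No fragment with linear time model checking defines more languages, even if its running time may depend arbitrarily on the program. The last result shows that the gain is strict. Our bound is in terms of the size of the program rather than its arity, and includes the cost of solving the equations.

\subsection*{Structure of this Paper}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:keyed} defines the fragment and gives the evaluation algorithm, and Section~\ref{sec:power} determines its expressive power. Section~\ref{sec:cat} proves an auxiliary result on strings that the algorithm needs. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Fix a finite nonempty alphabet $\Sigma$. The input word is $w\in\Sigma^*$, and $n=|w|$. A \emph{pattern} is a word over $\Sigma$ and variables. A \emph{pattern equation} has the form $x\doteq\alpha$, where $\alpha$ is a pattern and, as in~\cite{BDF25}, the variable $x$ does not occur in $\alpha$. Equations between tuples, such as $\vec x\doteq\ew$, are read componentwise.

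\subsection*{FC-Datalog}
A \emph{program} $P$ is a finite set of rules $R(\vec x)\leftarrow\varphi_1,\dots,\varphi_m$, where each $\varphi_i$ is a pattern equation or a relation atom, and each head variable occurs in the body. Its size $|P|$ is its number of symbol occurrences. A \emph{substitution} maps the variables to factors of $w$, and maps the distinguished variable $\uu$ to $w$. Let $F_0=\emptyset$, and let $F_{i+1}$ consist of the heads of all rule instances whose equations hold and whose relation atoms lie in $F_i$. The \emph{facts} of $P$ on $w$ are the elements of the increasing union $\bigcup_iF_i$. We have $w\in\lang(P)$ if $\Ans()$ is a fact. A set of programs \emph{captures} a class of languages if it defines exactly that class.

A symbol $R$ \emph{depends} on $S$ if $S$ occurs in the body of a rule for $R$. Two symbols are \emph{mutually recursive} if each depends transitively on the other. A program is \emph{linear} if every body has at most one atom that is mutually recursive with the head.

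\subsection*{The Machine Model}
We use the deterministic word RAM. Addition, subtraction, multiplication, integer division, shifts, bitwise operations, comparisons and indirect addressing have unit cost. Memory is initially zero, and all values and addresses are bounded by a polynomial in the input size. In particular, a dictionary with keys of $O(\log n)$ bits can be implemented as an array. The input is given with its length, one symbol per cell.

\subsection*{Operations on Factors}
We represent a factor of $w$ by a \emph{handle}, which consists of the position of an occurrence and the length. The \emph{rank} of a position is the lexicographic rank of the suffix of $w\$$ that starts there, where $\$\notin\Sigma$. The suffix tree of $w\$$ can be built in time $O(n)$~\cite{Wei73}. After a further $O(n)$ time, the following take constant time:
\begin{itemize}
\item finding the length of the longest common prefix of two factors, or the position of a maximum in a range of a given array of length $O(n)$~\cite{BF00};
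\item finding the \emph{locus} of a factor $v$, which is the highest suffix tree node whose string begins with $v$~\cite{BKPR21}.
\end{itemize}
The locus gives the interval $I(v)$ of the ranks of the occurrences of $v$. The \emph{name} $(\min I(v),|v|)$ identifies $v$ independently of the handle. We need one more operation, and supply it in Section~\ref{sec:cat}.

\begin{prop}\label{prop:cat}
After $O(n)$ preprocessing, the following query $\cat(u,v)$ takes constant time: given handles for $u$ and $v$, return a handle for $uv$, or report that $uv$ is not a factor of $w$.
\end{prop}

\section{Keyed FC-Datalog}\label{sec:keyed}

Fix $d\ge1$. A \emph{key} is a $d$-tuple of prefixes of $w$. We order the $(n+1)^d$ keys lexicographically by the lengths of their components. We write an atom as $R(\vec t;\vec y)$ to set apart its first $d$ arguments, and call $\vec y$ its \emph{value}. The aim of the following definitions is that every key has at most one value.

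\subsection{Keys and Tables}

Let $\key(\vec t)$ abbreviate $\uu\doteq t_1z_1,\dots,\uu\doteq t_dz_d$, for $2d$ fixed distinct variables $t_i,z_i$.

\begin{defi}
A rule is \emph{keyed} if it has one of the forms
\[
R(\vec t;\vec y)\leftarrow\key(\vec t),\varphi_1,\dots,\varphi_m
\qquad\text{or}\qquad
\Ans()\leftarrow\varphi_1,\dots,\varphi_m,
\]
where each $\varphi_i$ is a pattern equation with at most one unknown variable, or an atom $S(\vec s;\vec x)$ in which all of $\vec s$ is known. A variable is \emph{known} at $\varphi_i$ if it is $\uu$ or occurs in an earlier atom of the body.
\end{defi}

The condition on equations is that of uniquely defined variables from~\cite{BDF25}. In addition, relation atoms can now return values. It remains to keep different rules from giving different values to one key.

\begin{defi}
Let $V$ be a set of variables. Two equations \emph{clash over $V$} if, possibly after reversing both right-hand sides, they are
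\begin{enumerate}
\item $x\doteq\gamma\ta\alpha$ and $x\doteq\gamma\tb\beta$ with $\ta\ne\tb$, or
\item $x\doteq\gamma$ and $x\doteq\gamma\ta\alpha$, or
\item $x\doteq y\ta\alpha$ and $y\doteq x\beta$,
\end{enumerate}
where $x,y\in V$, $\ta,\tb\in\Sigma$, $\gamma\in(\Sigma\cup V)^*$, and $\alpha,\beta$ are any patterns. Two keyed rules are \emph{separated} if an equation of one clashes with an equation of the other over the variables of the longest common initial sequence of atoms of their bodies.
\end{defi}

Clashing equations cannot be satisfied by two substitutions that agree on $V$. In the third case, this is because they would give both $|x|>|y|$ and $|y|\ge|x|$.

\begin{exa}
Let $d=1$. The following rules are keyed, and those for $B$ are pairwise separated.
\begin{align*}
\Ans()&\leftarrow o\doteq\ew,\ B(o;\uu);\\
B(t;t)&\leftarrow\uu\doteq tz,\ z\doteq\ew;\\
B(t;t)&\leftarrow\uu\doteq tz,\ z\doteq\tb z';\\
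B(t;y)&\leftarrow\uu\doteq tz,\ z\doteq\ta z',\ s\doteq t\ta,\ B(s;r),\ s'\doteq r\tb,\ B(s';y).
\end{align*}
Read $\ta$ and $\tb$ as opening and closing brackets. Then $B(t;y)$ says that the prefix $y$ extends $t$ by a balanced word and is not followed by $\ta$. This nonlinear program defines the Dyck language.
\end{exa}

We use two further abbreviations. Each stands for a finite choice of conjunctions, and a rule that contains them stands for one rule per choice. The first is $\vec p\lessdot\vec t$. For $1\le i\le d$ and $\ta\in\Sigma$, it offers the conjunction of
\[
t_i\doteq p_i\ta,\qquad p_j\doteq t_j\ \ (j<i),\qquad t_j\doteq\ew,\ p_j\doteq\uu\ \ (j>i).
\]
For a key $\vec t$, this says that $\vec p$ is the preceding key. The second is $x\ne x'$. It offers $x\doteq x'\ta z$, or $x'\doteq x\ta z$, or the pair $x\doteq z\ta z'$, $x'\doteq z\tb z''$ with $\ta\ne\tb$. Here $z,z',z''$ are fresh.

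\begin{defi}
A \emph{table} with \emph{queries} $Q$, \emph{writes} $W$, \emph{results} $M$ and \emph{contents} $T$ is the following set of rules, where $i$ ranges over the components of the nonempty tuple $\vec x$:
\begin{align}
T(\vec t,\vec x,\vec y)&\leftarrow\vec t\doteq\ew,\ \vec y\doteq\ew,\ \vec x\doteq\vec x';\tag{T1}\\
T(\vec t,\vec x,\vec y)&\leftarrow\key(\vec t),\ \vec p\lessdot\vec t,\ M(\vec p;\vec v),\ W(\vec p;\vec x,\vec y);\tag{T2}\\
T(\vec t,\vec x,\vec y)&\leftarrow\key(\vec t),\ \vec p\lessdot\vec t,\ M(\vec p;\vec v),\ W(\vec p;\vec x',\vec y'),\ x_i\ne x_i',\ T(\vec p,\vec x,\vec y);\tag{T3}\\
M(\vec t;\vec y)&\leftarrow Q(\vec t;\vec x),\ T(\vec t,\vec x,\vec y).\tag{T4}
\end{align}
\end{defi}

Intuitively, $T(\vec t,\vec x,\vec y)$ says that the address $\vec x$ holds $\vec y$ at time $\vec t$. This relation is large, and we never compute it.

\begin{defi}\label{def:keyed}
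A program is \emph{keyed of degree $d$} if it consists of keyed rules and tables such that
\begin{itemize}
\item for each table, its contents symbol does not occur outside it, and its results symbol is the head of no rule outside it; and
\item outside the tables, any two distinct rules with the same head symbol of arity greater than $d$ are separated.
\end{itemize}
We call the symbols other than $\Ans$ and the contents symbols \emph{keyed symbols}. The queries, writes and results of each table must be keyed symbols.
\end{defi}

Keyed programs are ordinary \FCD{} programs with the ordinary semantics. The keyed rules may recurse in any way, and those for symbols of arity $d$ may overlap freely.

\begin{prop}\label{prop:member}
Whether a program is keyed of degree $d$ can be decided in polynomial time.
\end{prop}
\begin{proof}
A rule of the form (T4) is not keyed, so each such rule must belong to a table. It identifies $M$, $Q$ and $T$. We compare the rules for $T$ with (T1)--(T3), up to renaming variables and with the atoms in the displayed order, and check the conditions on the symbols. One scan of each remaining rule shows whether it is keyed. For separation, we compare all pairs of equations in all pairs of rules.
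\end{proof}

\begin{rem}
Some syntactic test for disjointness is needed here. Let $\vec x$ list the variables of a word equation $\alpha\doteq\beta$. The equations of the rules $R(\vec x,y)\leftarrow y\doteq\alpha,R(\vec x,y)$ and $R(\vec x,y)\leftarrow y\doteq\beta,R(\vec x,y)$ hold for a common tuple, on some input, if and only if $\alpha\doteq\beta$ is satisfiable. This is $\mathsf{NP}$-hard~\cite{Ang80}, although all variables are uniquely defined. Unless $\mathsf P=\mathsf{NP}$, the polynomial time test for \DP{} in Proposition~5.9 of~\cite{BDF25} thus also needs a syntactic form of global determinism.
\end{rem}

\subsection{Model Checking}

\begin{thm}\label{thm:eval}
Fix $d\ge1$. Given a keyed program $P$ of degree $d$ and a word $w$ of length $n$, we can decide $w\in\lang(P)$ in time $O(|P|(n+1)^d)$.
\end{thm}

We first treat single equations in Lemma~\ref{lem:solve}, and then describe the facts of a keyed program in Lemmas~\ref{lem:fun} and~\ref{lem:table}.

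\begin{lem}\label{lem:solve}
Suppose we are given factors for all but at most one of the variables of $x\doteq\alpha$. There is at most one way to complete them to a solution in factors of $w$. After $O(n)$ preprocessing of $w$, we can find it, or see that there is none, in time $O(|\alpha|+1)$.
\end{lem}
\begin{proof}
If $x$ is unknown, we concatenate the symbols of $\alpha$ from left to right with Proposition~\ref{prop:cat}. We fail if a letter or an intermediate result is not a factor. This is correct because every factor of a factor is a factor.

If an unknown $y$ occurs in $\alpha$, then comparing lengths determines $|y|$, and we fail unless this is a natural number. The first occurrence of $y$ has a known offset in $x$, which gives the only candidate for $y$. Once all variables have values, we compare the lengths of the two sides, and compare each symbol of $\alpha$ with the corresponding part of $x$ in constant time.
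\end{proof}

\begin{lem}\label{lem:fun}
In a keyed program, the first $d$ arguments of each fact other than $\Ans()$ form a key. For each keyed symbol $R$ and each key $\vec t$, there is at most one fact $R(\vec t;\vec y)$.
\end{lem}
\begin{proof}
The first claim is immediate by induction. We prove the second for every $F_i$, together with the claim that for each contents symbol $T$ and each $(\vec t,\vec x)$, there is at most one $T(\vec t,\vec x,\vec y)\in F_i$. Suppose both hold for $F_i$.

Consider two instances of rules outside the tables that derive facts for $R$ and $\vec t$ from $F_i$. By Lemma~\ref{lem:solve} and the hypothesis, their substitutions agree, atom by atom, along the common initial part of the two bodies. If the rules are the same, so are the facts. If $R$ has arity $d$, there is nothing to show. Otherwise the rules are separated, and the two instances cannot both exist.

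For $T$, only (T1) applies at the first key. At any other key, $\vec p$ is determined, and the unique value of $W$ at $\vec p$ decides which of (T2) and (T3) can apply to $\vec x$. Either gives at most one $\vec y$. Finally, the claim for $M$ follows from the hypothesis for $Q$ and $T$.
\end{proof}

We can therefore view each keyed symbol $R$ as a partial function, and write $R(\vec t)$ for its value.

\begin{lem}\label{lem:table}
In a table, $M(\vec t)$ is defined if and only if $Q(\vec t)$ is defined and $M(\vec s)$ and $W(\vec s)$ are defined for all keys $\vec s<\vec t$. In this case, $M(\vec t)=\vec y$, where $W(\vec s)=(Q(\vec t),\vec y)$ and $\vec s<\vec t$ is as large as possible. If there is no such $\vec s$, then $M(\vec t)=(\ew,\dots,\ew)$.
\end{lem}
\begin{proof}
We claim that if $M$ and $W$ are defined at all keys before $\vec t$, then $T(\vec t,\cdot,\cdot)$ maps every address to the tuple most recently written to it, with default $(\ew,\dots,\ew)$, and that otherwise $T(\vec t,\cdot,\cdot)$ is empty. For the first key, this is (T1). For a later key, (T2) and (T3) require $M(\vec p)$ and $W(\vec p)$ to be defined. If they are, then $T(\vec p,\cdot,\cdot)$ is nonempty by (T4). By induction, $M$ and $W$ are then defined before $\vec p$, and $T(\vec p,\cdot,\cdot)$ is as claimed. Now (T2) updates the written address and (T3) copies all others. The lemma follows from the claim and (T4).
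\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eval}]
We preprocess $w$ as in Lemma~\ref{lem:solve}. We keep one initially empty cell for each pair of a keyed symbol and a key, and one for $\Ans$. Each cell has a list of waiting tasks.

Every rule outside the tables gets one task per key, or a single task if its head is $\Ans$. The task goes through the body from left to right and records the values of the known variables. It solves equations with Lemma~\ref{lem:solve}. At an atom $S(\vec s;\vec x)$, it checks that $\vec s$ is a key, waits until the cell $(S,\vec s)$ is filled, and then binds or compares the variables $\vec x$. It stops if any check fails. At the end of the body it fills the cell of its head, if that is still empty. Whenever a cell is filled, the tasks that wait for it are resumed.

Every table gets a single task, which owns a dictionary and visits the keys in order. At $\vec t$, it waits for $Q(\vec t)$, looks this address up, and fills the cell $(M,\vec t)$ with the result, or with $(\ew,\dots,\ew)$ if the address is absent. It then waits for $W(\vec t)$ and updates the dictionary. The dictionary is a trie on tuples of names, with edges stored in an array indexed by a node and a name. An operation therefore costs time linear in the arity of $W$.

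We run tasks until none can proceed, and accept if the cell of $\Ans$ is filled. A task waits at most once per atom and key. Hence each rule or table costs time linear in its size for each key, and the total is $O(|P|(n+1)^d)$.

By induction over the run and Lemma~\ref{lem:table}, every filled cell holds a fact. Conversely, we show by induction on $i$ that every fact of $F_i$ for $\Ans$ or a keyed symbol is eventually entered. If it comes from a keyed rule, then all the cells that the rule instance uses are filled, and hold the values that it uses by Lemma~\ref{lem:fun}. The task follows this instance to the end. If it is $M(\vec t;\vec y)$, then the fact for $Q(\vec t)$ lies in $F_{i-1}$. So do those for $M(\vec p)$ and $W(\vec p)$, if $\vec t$ has a predecessor $\vec p$. The task of the table therefore reaches $\vec t$ and fills the cell.
\end{proof}

\section{The Expressive Power of Keyed Programs}\label{sec:power}

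We now show that Theorem~\ref{thm:eval} covers every language that can be decided within its time bound. We then recover $\LOG$ inside the fragment, and compare degree one with \DP{}.

\subsection{Capturing Time Classes}

\begin{thm}\label{thm:capture}
For every $d\ge1$, keyed \FCD{} of degree $d$ captures $\TIME(n^d)$.
\end{thm}

One direction is Theorem~\ref{thm:eval}. The other follows from Lemmas~\ref{lem:machine} and~\ref{lem:program}, which pass through a machine without arithmetic.

A \emph{counter machine with memory} has a finite control, finitely many registers, and a memory indexed by $\{0,\dots,n\}^e$ for a constant $e\ge1$. Registers and memory cells hold numbers from $\{0,\dots,n\}$ and are initially zero. In one step, the machine can reset or copy a register, increment a register that is below $n$, compare two registers, find which letter, if any, follows the prefix whose length is in a register, or load or store at an address given by $e$ registers. We recover arithmetic by the usual method of tabulation (see e.g.~\cite{GJ22}).

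\begin{lem}\label{lem:machine}
Every language in $\TIME(n^d)$ is decided by a counter machine with memory in $O((n+1)^d)$ steps.
\end{lem}
\begin{proof}
The finite control handles inputs below a suitable constant length. Otherwise, we find the power of two $B$ with $B^8\le n<(2B)^8$. To do so, we try $B=2,4,\dots$ and count to $B^8$ with nested loops, stopping if the count would pass $n$. This takes $O(n)$ steps in total. Every number that the RAM uses has a bounded number of digits in base $B$.

We tabulate sums, differences, products and bitwise operations of two digits, and quotients of two-digit numbers by digits. There are $O(B^3)$ entries, and each is found by counting in $O(B^2)$ steps. Multiple-precision arithmetic \cite[Section~4.3.1]{Knu97} then performs each arithmetic or bitwise instruction in constantly many steps. Shifts are multiplications or divisions by powers of two, of which we tabulate the $O(\log n)$ relevant ones.

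We store digit $j$ of a RAM cell at the address formed by a tag, $j$, and the digits of the cell's address. Other tags distinguish the arithmetic tables. We copy the input and its length into these cells in $O(n)$ steps, advancing a base $B$ counter together with a register. Then we simulate the RAM with constant overhead.
\end{proof}

\begin{lem}\label{lem:program}
Every language that a counter machine with memory decides in $O((n+1)^d)$ steps is defined by a keyed program of degree $d$.
\end{lem}
\begin{proof}
Assume for now that $n\ge1$. We represent a number by the prefix of that length, and a state by a tuple over $\{\ew,w\}$, with $(\ew,\dots,\ew)$ for the initial state. A \emph{configuration} is the tuple of prefixes that represents the state and the registers.

We may assume that there are designated registers $\vec a$, $\vec b$ and $v$ such that every step reads the cell with address $\vec a$, changes the configuration, and then writes the new $v$ to the new address $\vec b$. Steps that have nothing to store write to a dummy cell. We also assume that there is one accepting state, and that the machine idles after halting. Let it halt within $c(n+1)^d$ steps. We index the steps lexicographically by pairs $(\vec t,j)$, for keys $\vec t$ and $1\le j\le c$.

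The value $C_j(\vec t)$ will be the configuration after step $(\vec t,j)$, and $C_0(\vec t)$ the one before step $(\vec t,1)$. We start with the following rules for $1\le i,j\le c$, where $\vec a$, $\vec b$ and $v$ are the designated components of $\vec x$:
\begin{align*}
C_0(\vec t;\vec x)&\leftarrow\key(\vec t),\ \vec t\doteq\ew,\ \vec x\doteq\ew;&
Q_j(\vec t;\vec a)&\leftarrow\key(\vec t),\ C_{j-1}(\vec t;\vec x);\\
C_0(\vec t;\vec x)&\leftarrow\key(\vec t),\ \vec p\lessdot\vec t,\ C_c(\vec p;\vec x);&
W_i(\vec t;\vec b,v,\vec t,\uu)&\leftarrow\key(\vec t),\ C_i(\vec t;\vec x).
\end{align*}
Any two rules for $C_0$ disagree on the last letter or the emptiness of a component of $\vec t$, so they are separated.

For each pair $(i,j)$, we add a table with queries $Q_j$, writes $W_i$ and results $M_{ij}$. By Lemma~\ref{lem:table}, we obtain $M_{ij}(\vec t)=(v,\vec s,w)$, where $\vec s<\vec t$ is the last key such that step $(\vec s,i)$ wrote to the address that step $(\vec t,j)$ reads, and $v$ is the value written. If there is no such key, the last component is $\ew$.

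For $j\ge1$, all rules for $C_j$ begin with
\[
\key(\vec t),\ o\doteq\ew,\ C_0(\vec t;\vec x_0),\dots,C_{j-1}(\vec t;\vec x_{j-1}),\ M_{1j}(\vec t;\vec m_1),\dots,M_{cj}(\vec t;\vec m_c).
\]
Let $V$ contain the variables of this sequence other than $z_1,\dots,z_d$. They all hold prefixes. A \emph{type} chooses, for each pair of distinct $x,y\in V$, one of the $2|\Sigma|+1$ equations
\[
x\doteq y,\qquad x\doteq y\ta z,\qquad y\doteq x\ta z\qquad(\ta\in\Sigma),
\]
with a fresh $z$. Two prefixes satisfy exactly one of these, and any two of these clash over $V$.

As $o,\uu\in V$, the type determines the state, all comparisons between the numbers in $V$, and the letters that follow the corresponding prefixes. It also determines which variable holds the value that step $(\vec t,j)$ reads. If some step $(\vec t,i)$ with $1\le i<j$ wrote to the address in question, we see this by comparing $\vec x_i$ with $\vec x_{j-1}$, and take the value from the largest such $i$. Otherwise, among the $\vec m_i=(v_i,\vec s_i,f_i)$ with $f_i\ne\ew$, we take the one with the largest $(\vec s_i,i)$. If there is none, the value is $o$.

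Thus, given the type, each component $x'$ of the next configuration is defined by an equation $x'\doteq y$ or $x'\doteq y\ta$ with $y\in V$. For each type that can occur, we add one rule with head $C_j(\vec t;\vec x')$. Its body is the sequence above, then the equations of the type, and then the equations for $\vec x'$. These rules are keyed and pairwise separated.

By Lemma~\ref{lem:table}, $M_{ij}(\vec t)$ is defined once the configurations before step $(\vec t,j)$ are. Induction on the steps now shows that every $C_j(\vec t)$ is defined and correct. For each $\ta\in\Sigma$, we add a rule for $\Ans$ whose body consists of $\uu\doteq\ta z$, the atom $C_c(\uu,\dots,\uu;\vec x)$, and equations saying that the state in $\vec x$ is accepting. If the language contains $\ew$, we also add $\Ans()\leftarrow\uu\doteq\ew$.
\end{proof}

\begin{cor}\label{cor:hier}
The degrees form a strict hierarchy of language classes whose union is $\mathsf P$.
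\end{cor}
\begin{proof}
The union is $\mathsf P$ by Theorem~\ref{thm:capture}. Consider the words $w$ such that the binary expansion of $|w|$ encodes a keyed program of degree $d$ that rejects $w$. No program of degree $d$ defines this language. By Proposition~\ref{prop:member} and Theorem~\ref{thm:eval}, it lies in $\TIME(n^{d+1})$.
\end{proof}

\subsection{Locality}

In~\cite{BDF25}, logarithmic space results from linearity and determinism. For keyed programs, we can instead limit how far recursion looks back.

\begin{defi}
A keyed program is \emph{local} if it has no tables, and in each rule with head $R(\vec t;\vec y)$, every atom that is mutually recursive with $R$ has the key $\vec t$, or a key $\vec p$ such that the body contains $\vec p\lessdot\vec t$.
\end{defi}

This can clearly be checked in polynomial time.

\begin{thm}\label{thm:local}
The local keyed programs, of all degrees together, capture $\LOG$.
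\end{thm}
\begin{proof}
Fix a local program. We show that each keyed symbol is computable in logarithmic space, by induction over the strongly connected components of the dependency relation. For one component, we visit the keys in order and store its values only at the current and the preceding key. By Lemma~\ref{lem:fun}, these are constantly many handles. At each key, we try all rules and substitutions until no new value appears, calling the procedures for lower components where necessary. By locality, this finds all facts for that key. The rules for $\Ans$ are then checked by trying all substitutions.

Conversely, a language in $\LOG$ is decided by a halting two-way deterministic multi-head automaton~\cite{Har72}. A counter machine simulates it in polynomial time without using its memory, where decrementing is done by counting up from zero. We apply the construction of Lemma~\ref{lem:program} for a large enough $d$, and omit the tables and the symbols $Q_j$, $W_i$ and $M_{ij}$. The result is local.
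\end{proof}

By Corollary~\ref{cor:hier}, capturing $\LOG$ within a single degree would separate $\LOG$ from $\mathsf P$.

\subsection{Comparison with DOLLA+}

In a rule, $\uu$ and the head variables are \emph{uniquely defined}. So is, inductively, any variable that is the only remaining one in some equation. A \DP{} program~\cite{BDF25} is a linear program in which all variables are uniquely defined, and in which for each word and each instance of a head atom, the equations of at most one rule can be satisfied.

\emph{Top-down evaluation} keeps a stack of pending atoms, initially $\Ans()$. A \emph{step} pops an atom, finds the rule whose equations can be satisfied, and pushes the relation atoms of its body, with the recursive one lowest. It rejects if there is no such rule, and accepts when the stack is empty. By linearity, the stack holds atoms from at most one rule instance per strongly connected component, and hence at most $|P|$ arguments.

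\begin{defi}
A \DP{} program $P$ is \emph{fast} if, for some integer $c\ge1$, top-down evaluation accepts every $w\in\lang(P)$ within $c(|w|+1)$ steps.
\end{defi}

This is the property on which the time bounds in Theorems~4.14 and~5.8 of~\cite{BDF25} rest. We name it separately because a strictly decreasing loop may call another one at every step, and so take quadratically many steps.

\begin{thm}\label{thm:strict}
Every fast \DP{} program is equivalent to a keyed program of degree one. There is a language $L\subseteq\ta^*$ that is defined by a keyed program of degree one, but by no fast \DP{} program.
\end{thm}

We construct $L$ by diagonalization. The difficulty is that $c$ depends on the program, whereas the diagonalizing algorithm must obey one linear bound. Lemma~\ref{lem:speed} overcomes this by speeding up evaluation on unary words by any constant factor. It uses the decomposition of a vector by repeated Diophantine approximation due to Frank and Tardos~\cite{FT87}.

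Call a program \emph{admissible} if it is linear and all its variables are uniquely defined. This is decidable. We extend top-down evaluation to admissible programs by always using the first rule whose equations can be satisfied.

\begin{lem}\label{lem:speed}
There are a constant $C$ and an algorithm with the following property. Let $P$ be admissible, $\kappa=|P|+2$ and $t\ge1$. After a precomputation that depends only on $P$ and $t$, the algorithm advances the top-down evaluation of $P$ on $\ta^n$ by $t$ steps in at most $C\kappa^2$ operations. Its numbers have absolute value $O(n+1)$, with a constant that depends only on $P$ and $t$.
\end{lem}
\begin{proof}
The state of the evaluation consists of a \emph{shape} and a vector $x\in\mathbb Z^\kappa$. The shape is the list of relation symbols on the stack, or a final verdict, which then persists. There are finitely many shapes. The vector holds $n$, $1$ and the lengths of the arguments on the stack, padded with zeros.

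Fix a shape and a rule. If the rule contains a letter other than $\ta$, it does not apply. Otherwise, the length of each of its variables is given by a rational linear form in $x$. The rule applies if and only if its head matches, these lengths are integers between $0$ and $n$, and both sides of each equation have the same length. Unfolding $t$ steps gives a finite decision tree whose tests are signs and integrality of rational linear forms in $x$, and whose leaves apply rational linear maps. Hence we can compute an integer $M\ge1$ such that
\begin{itemize}
\item the shape,
\item the residues of $x$ modulo $M$, and
\item the signs of $b\cdot x$ for all $b\in\mathbb Z^\kappa$ with $\|b\|_1\le M$
\end{itemize}
determine the new shape and an integer matrix $A$ such that the new vector is $Ax/M$. We must identify all these signs in time independent of $M$.

Let $D=(3M)^{\kappa+1}$. By Dirichlet's approximation theorem, for each $r\in\{-D,\dots,D\}^\kappa$ there are an integer $1\le q\le(3M)^\kappa$ and a vector $p\in\mathbb Z^\kappa$ with $\|qr/D-p\|_\infty\le1/(3M)$. We tabulate one such pair for each $r$. Given $x\ne0$, let $m=\|x\|_\infty$, look up the pair for $r=\lfloor Dx/m\rfloor$, and put $x'=qx-mp$. Then
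\[
\frac{\|x'\|_\infty}{m}\le\frac qD+\frac1{3M}\le\frac2{3M}.
\]
For $\|b\|_1\le M$, we have $q(b\cdot x)=m(b\cdot p)+b\cdot x'$ and $|b\cdot x'|<m$. So $b\cdot x$ has the sign of $b\cdot p$ if that is nonzero, and the sign of $b\cdot x'$ otherwise.

If $x_i\in\{0,m,-m\}$, then $x_i'$ is a multiple of $m$ of absolute value less than $m$, and so $x_i'=0$. Thus $x'$ has fewer nonzero entries than $x$. Repeating the construction on $x'$, we reach the zero vector within $\kappa$ rounds, each of which takes $O(\kappa)$ operations. The resulting sequence of vectors $p$ determines all the required signs.

The shape, the residues and this sequence form a list of $O(\kappa^2)$ integers, each bounded in terms of $P$ and $t$. We precompute a trie that maps each such list to the new shape and $A$. Searching the trie and computing $Ax/M$ take $O(\kappa^2)$ operations, with an absolute constant. The bound on the numbers holds because $\|x'\|_\infty\le\|x\|_\infty\le n+1$.
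\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
Let $P$ be fast with constant $c$. By Lemma~\ref{lem:solve}, a step takes time $O(|P|)$ after $O(n)$ preprocessing. Running $c(n+1)$ steps shows that $\lang(P)\in\TIME(n)$, and Theorem~\ref{thm:capture} gives the first claim.

The following algorithm defines $L$. It rejects unless $w=\ta^n$ with $n\ge1$. It finds the largest $i$ such that $2^i$ divides $n$, and decodes $i$ as a pair of an admissible program $P$ and an integer $c\ge1$, rejecting if this fails. It then applies Lemma~\ref{lem:speed} with $t=c\kappa^2$, for $\lceil(n+1)/\kappa^2\rceil$ rounds. This simulates at least $c(n+1)$ steps. The algorithm accepts if and only if the evaluation has not accepted by then. However, it aborts and rejects if decoding, precomputation and simulation together need more than $(C+1)n$ operations, or a number of absolute value above $n^2$.

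These limits ensure that $L\in\TIME(n)$, so $L$ has a keyed program of degree one. Now let $P$ be fast with constant $c$, and let $i$ encode $(P,c)$. For odd multiples $n$ of $2^i$, the cost is at most $Cn$ plus a constant that depends only on $i$, and the numbers are $O(n)$. For large such $n$, the algorithm therefore does not abort, and $\ta^n\in L$ if and only if $\ta^n\notin\lang(P)$.
\end{proof}

\section{Concatenating Factors}\label{sec:cat}

It remains to prove Proposition~\ref{prop:cat}. Bille et al.~\cite{BCG15} answer these queries in constant time with $O(n\log^\epsilon n)$ space, or in time $O(\log\log n)$ with linear space. Ganardi and Gawrychowski~\cite{GG22} achieve linear time for large offline batches. Our queries are adaptive and our preprocessing must be linear, so we give a construction for fixed alphabets. It combines the approach of~\cite{BCG15}, by heavy paths and range searching, with the synchronizing sets of Kempa and Kociumaka~\cite{KK19}.

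We may assume that $n$ is large, and let $\lambda=\lceil\log_2n\rceil$. Tables of size $O(n)$ let us find the highest set bit of a number in constant time. A \emph{solver} for a class of factors is a structure, built in time $O(n)$, that answers $\cat(u,v)$ in constant time whenever $u$ is in the class. Any proposed occurrence of $uv$ can be verified in constant time. In the correctness arguments, we may therefore assume that $uv$ is a factor.

We give solvers for rare factors and for short factors, and then show how to extend them. The range search in the first of these follows~\cite{ABR01}.

\begin{lem}\label{lem:rare}
Fix $\epsilon>0$. Suppose we are given a list of $O(n/\lambda^\epsilon)$ handles that contains all occurrences of each factor in it. Then these factors have a solver.
\end{lem}
\begin{proof}
For each listed occurrence of a factor $u$ at position $p$, form the bit string that consists of the name of $u$ followed by the rank of $p+|u|$. Let $X$ be the set of these $m$ strings, of common length $\beta=O(\lambda)$. We radix sort $X$ in time $O(n)$. The query $\cat(u,v)$ asks for an element of $X$ in the interval given by the name of $u$ and $I(v)$.

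Let $X_z$ be the set of elements with prefix $z$. If an interval has distinct endpoints with longest common prefix $z$, then it meets $X$ if and only if it contains $\max X_{z0}$ or $\min X_{z1}$. An interval $\{z\}$ is handled by $X_z$. So it suffices to find the extremes of $X_z$ whenever $X_z\ne\emptyset$.

Let $c=\lceil1/\epsilon\rceil$, let $D=O(\lambda^\epsilon)$ be the least integer with $D^c>\beta$, and pad all elements to length $D^c$. For $0\le i<c$, consider the trie of $X$ in which each edge reads $D^{i+1}$ bits. At most $2m$ edges leave its branching nodes. For each branching node $y$, and each extension $y'$ of $y$ by $jD^i$ bits with $0\le j<D$ and $X_{y'}\ne\emptyset$, we store the extremes of $X_{y'}$ in an array indexed by $y'$. We also store them for the empty string. The compacted tries are built from the sorted list in time $O(m)$, and each edge that leaves a branching node contributes to $D$ entries. The total is $O(mD)=O(n)$.

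Given $z$, let $z_i$ be its longest prefix whose length is a multiple of $D^i$. Then $z_0=z$, and $z_c$ is empty. If $z_i$ is not stored, then $z_{i+1}$ does not branch in trie $i$, so $X_{z_i}=X_{z_{i+1}}$. The first stored string among $z_0,\dots,z_c$ therefore gives the answer.
\end{proof}

\begin{lem}\label{lem:short}
There is a constant $0<\delta<1/2$ such that the factors of length at most $h=\lfloor\lambda^\delta\rfloor$ have a solver.
\end{lem}
\begin{proof}
Say that a rank \emph{matches} $u$ if its suffix is immediately preceded by $u$. We need a match in $I(v)$. Split the ranks into blocks of size $K=2^{\Theta(h)}$, a power of two that is at least the number of words of length at most $h$. For each block we build a dictionary. For every dyadic subinterval $J$ of the block, and every $u$ with $|u|\le h$ that has a match in $J$, it maps $(J,u)$ to the first and last such match. It has $N=O(Kh^2)$ entries. Counting ranks from the start of the block, each entry has $O(h)$ bits.

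Given the dictionaries, two sweeps with $O(K)$ lookups per block find, for each block boundary and each $u$, the nearest match on either side. This answers queries where $I(v)$ crosses a boundary. Otherwise, we consult the two halves of the smallest dyadic interval that contains $I(v)$, or $I(v)$ itself if it is a single rank.

To build the dictionaries quickly enough, we first show that a multitape Turing machine builds one in $Kh^{O(1)}$ steps. Its input lists the $h$ letters before each suffix of the block, padded where necessary. It obtains the entries by merge sorting and scanning. It then builds a two-level hash table~\cite{FKS84}, choosing the hash functions bit by bit as in~\cite{Ram96}.

In detail, given $N'$ distinct vectors in $\mathbb F_2^r$, we find a linear map to $\mathbb F_2^\ell$ with at most $\binom{N'}{2}2^{-\ell}$ colliding pairs. We choose each output coordinate $x\mapsto\sum_ig_ix_i$ so that it separates at least half of the pairs that still collide. Fix $g_1,\dots,g_r$ in order. A pair whose last differing bit is $i$ is separated for exactly one choice of $g_i$, so we take the choice that separates at least half of these pairs. To count them, sort the vectors by their current hash value and their bits after $i$, and within each group count the vectors according to $x_i$ and $\sum_{j\le i}g_jx_j$. For $r,\ell=O(h)$, all this takes $N'h^{O(1)}$ steps.

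Apply this to the pairs $(J,u)$ with $N\le2^\ell<2N$. The bucket sizes $b$ then satisfy $\sum b^2\le2N$. Apply it again to each nonempty bucket with $b^2\le2^\ell<2b^2$, which gives an injective map. By sorting, the machine writes out the first map, a directory with the map and offset of each bucket, and the bucket tables. It uses records of fixed width $O(h^2)$.

Over all blocks, this takes $O(nh^{c_0})$ steps, for a constant $c_0\ge3$ independent of $\delta$. A RAM can simulate $\Omega(\lambda)$ steps of a fixed Turing machine in constant time~\cite{HPV75}: it packs the tapes into words, and tabulates in time $o(n)$ the effect of these steps on all short windows around the heads. With $\delta=1/c_0$, the construction thus takes time $O(n)$. A lookup reads constantly many records and evaluates two linear maps. As $h^2=o(\lambda)$, further tables of size $o(n)$ do this in constant time.
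\end{proof}

For $3\le\tau\le n/3$, a \emph{$\tau$-synchronizing set} $S\subseteq\{1,\dots,n-2\tau+1\}$ of size $O(n/\tau)$ can be computed deterministically in time $O(n)$ \cite[Proposition~8.10]{KK19}. Call a word of length $2\tau$ an \emph{anchor} if it occurs at a position in $S$, and call a factor \emph{free} if it contains no anchor. We use two properties \cite[Definition~3.1 and Fact~3.2]{KK19}: all occurrences of an anchor start in $S$, and every free factor of length at least $3\tau-1$ has a period of at most $\tau/3$. With the periodicity lemma~\cite{FW65}, the latter gives:
\begin{itemize}
\item[$(*)$] Two free factors of the same length $\ell\ge3\tau-1$ are equal if they agree on their first $\tau$ letters or on their last $\tau$ letters.
\end{itemize}

\begin{lem}\label{lem:anchor}
Suppose there are solvers for the factors of length at most $3\tau$, and for the factors of length at most $t$ that begin with an anchor. Then there is a solver for all factors of length at most $t$.
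\end{lem}
\begin{proof}
For each position $q$, let $f(q)$ be the length of the longest free factor that starts at $q$. Let $f'(q)$ be the length of the longest one that ends at $q+2\tau-2$, or zero if this is beyond $w$. Two scans of $S$ give these values. We arrange them by rank and prepare them for range maximum queries.

Let $3\tau<|u|\le t$ and $x=uv$. If $u=u'u''$, where $|u'|<\tau$ and $u''$ begins with an anchor, we return $\cat(u',\cat(u'',v))$. The value of $f$ at the position of $u$ reveals this case and the split.

Otherwise, the prefix $y$ of $u$ of length $3\tau-1$ is free. Maximizing $f$ over $I(y)$ gives a longest free factor $F$ that begins with $y$. We compute the length $\ell$ of the longest common prefix of $x$ and $F$. By $(*)$, $x[1..\ell]$ is the longest free prefix of $x$. If $\ell=|x|$, we have found $x$.

If not, write $x=x'x''$ with $|x'|=\ell+1-2\tau$. Then $x''$ begins with an anchor. Either $x''$ is a suffix of $v$, or it is $u''v$ for a suffix $u''$ of $u$ that is shorter than $2\tau$ or begins with an anchor. In each case we obtain a handle for $x''$. Let $q$ be an occurrence of $x''$ that maximizes $f'$. As $x$ is a factor, $f'(q)\ge\ell$. The free factor of length $\ell$ that ends at $q+2\tau-2$ shares its last $2\tau-1$ letters with $x[1..\ell]$, so the two are equal by $(*)$. Hence $x$ occurs at $q-|x'|$.
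\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cat}]
By Lemma~\ref{lem:short}, there is a solver for length at most $3\tau$ when $\tau=\lfloor h/3\rfloor$. Let $g=\lceil\lambda^{\delta/2}\rceil$. We show how to pass from $\tau$ to $g\tau$. Take a $\tau$-synchronizing set $S$, and list the handles $(s,j\tau)$ that fit inside $w$, for $s\in S$ and $2\le j\le3g$. There are $O(ng/\tau)=O(n/\lambda^{\delta/2})$ of them. The listed factors begin with anchors, so all their occurrences are listed, and Lemma~\ref{lem:rare} applies. A factor $u$ of length at most $3g\tau$ that begins with an anchor splits as $u_1u_2$, with $u_1$ listed and $|u_2|<\tau$. We return $\cat(u_1,\cat(u_2,v))$. By Lemma~\ref{lem:anchor}, there is a solver for length at most $3g\tau$. After a constant number of these rounds, $\lambda^2\le\tau\le g\lambda^2$.

Take a synchronizing set $S$ for this final $\tau$. At each inner node of the suffix tree, call one edge to a child with the most leaves \emph{heavy}, and the other edges \emph{light}. A factor is \emph{light} if its path from the root ends with the first letter of a light edge. Each suffix has $O(\lambda)$ light prefixes, which we enumerate by jumping between the tops of heavy paths. For each $s\in S$, we list the light prefixes longer than $2\tau$ of the suffix at $s$. These are $O(n\lambda/\tau)=O(n/\lambda)$ handles, and again all occurrences are listed. So Lemma~\ref{lem:rare} applies.

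Now let $u$ begin with an anchor. Take the leaf at the end of the heavy path through the locus of $u$, and compute the length $\ell\ge|u|$ of the longest common prefix of its suffix and $uv$. If $\ell=|uv|$, we are done. Otherwise, $uv$ leaves the heavy path by a light edge, at the locus of this common prefix. That edge gives a handle for the light prefix $y$ of $uv$ of length $\ell+1$. This factor is listed and the rest of $uv$ is a suffix of $v$, so one more query finds $uv$. Thus the factors that begin with an anchor have a solver, and Lemma~\ref{lem:anchor} with $t=n$ completes the proof.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

Over a fixed alphabet, keyed \FCD{} of degree one meets the three criteria of~\cite{BDF25} together. It is easy to recognize, its model checking is linear in both the word and the program, and it defines every language for which linear time on the word RAM is possible. Higher degrees do the same for each polynomial bound, and locality recovers $\LOG$.

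Two questions remain open. Our simulation uses tables for random access memory, and we do not know whether removing them reduces the expressive power at a fixed degree. We also do not know whether every fast \DP{} program is equivalent to a local program of degree one in the presence of arbitrary word equations, as its determinism need not be witnessed by a clash.

\end{document}
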